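\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\def\scrA{\mathscr{A}}
\def\scrB{\mathscr{B}}
\def\scrM{\mathscr{M}}
\def\scrN{\mathscr{N}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\T{\mathrm{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Global Convergence of a Pivoted $Q$-Doubling Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

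\begin{abstract}
The $Q$-doubling algorithm of Liu, Li, Xue, Li, and Lin computes eigenspaces of a regular matrix pencil through permuted graph bases. Its convergence theorem assumes that suitable permutations are given and that no breakdown occurs. We exhibit a pencil on which the algorithm breaks down for every choice of permutations, and we remove both assumptions by adding a pivoting rule and a restart. In exact arithmetic, the modified algorithm converges quadratically for every regular $N\times N$ pencil whose $m$ smallest eigenvalues are strictly smaller in modulus than the others. It needs to know $m$, but no separating circle. Its error has an explicit bound at every step, a step costs $O(N^3\log N)$ operations at worst, and the number of restarts has a bound that is attained up to an additive constant on a family of examples. In the critical case we find a condition on the Jordan blocks that is necessary and sufficient for the product of the norms of the two coupling blocks to tend to zero. This condition allows odd partial multiplicities and implies linear convergence.
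\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
A doubling algorithm squares the eigenvalues of a matrix pencil repeatedly while keeping the pencil in a special block form \cite{HLL}. In \cite{LLXLL}, Liu, Li, Xue, Li, and Lin merged the two classical block forms into one. Let $\scrA-\lambda\scrB$ be a regular complex $N\times N$ pencil, where $N=m+n$ and $m,n\ge1$, and order its eigenvalues as
$$
0\le|\lambda_1|\le\dots\le|\lambda_N|\le\infty .
$$
Their iteration, SDASFQ, generates pencils $\scrA_i-\lambda\scrB_i$ with eigenvalues $\lambda_j^{2^i}$ in the \emph{$Q$-standard form} (SFQ)
\begin{equation}\label{eq:SFQ}
\scrA_i=\bmat{E_i&0\\-X_i&I_n}Q_1,\qquad
\scrB_i=\bmat{I_m&-Y_i\\0&F_i}Q_2,
\end{equation}
where $Q_1$ and $Q_2$ are permutation matrices. The column spaces
\begin{equation}\label{eq:XY}
\cX_i=\cR\Big(Q_1^{\T}\bmat{I\\X_i}\Big),\qquad
\cY_i=\cR\Big(Q_2^{\T}\bmat{Y_i\\I}\Big)
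\end{equation}
are meant to approximate the eigenspace $\cU$ of $\lambda_1,\dots,\lambda_m$ and the eigenspace $\cV$ of $\lambda_{m+1},\dots,\lambda_N$.

The main convergence theorem \cite[Theorem 6.1]{LLXLL} concerns the \emph{regular case} $\theta:=|\lambda_m|/|\lambda_{m+1}|<1$. It has two further hypotheses.
\begin{enumerate}[(H1)]
\item The permutations are fixed, and $\cU$ and $\cV$ have bases $Q_1^{\T}[I;\Phi]$ and $Q_2^{\T}[\Psi;I]$ for these permutations.
\item The initial form exists and the iteration never breaks down.
\end{enumerate}
The conclusion is that $\limsup_i\|X_i-\Phi\|^{1/2^i}\le\theta$, and likewise for $Y_i-\Psi$. In the \emph{critical case} $\theta=1$, linear convergence is proved in \cite[Theorem A.1]{LLXLL} under hypotheses of the same kind, provided that all Jordan blocks on the critical circle have even order and the cut after $\lambda_m$ halves their total size.

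The complete algorithm of \cite{LLXLL}, called QDA, changes the permutations whenever $X_i$ or $Y_i$ has a large entry. The convergence theorems do not cover such changes, and a better analysis alone cannot close this gap. In Section~\ref{sec:egs} we give a $2\times2$ pencil on which QDA returns the wrong eigenspaces, and a $4\times4$ pencil on which it fails for every choice of permutations. In both examples no eigenvalue lies on the unit circle and exactly $m$ lie inside it.

We therefore make two changes. We bound the product $\|E_i\|\,\|F_i\|$ along with $X_i$ and $Y_i$, and we allow the permutations to change \emph{within} a doubling step, which we call a restart. The resulting algorithm, PQDA, depends on a threshold $\tau\ge3$. We prove the following in exact arithmetic.
\begin{enumerate}[(1)]
\item PQDA never breaks down if $\lambda_m\ne\infty$ and $\lambda_{m+1}\ne0$. This condition is necessary for the forms \eqref{eq:SFQ} to exist for all $i$. An ordinary step costs $O(N^3)$ operations and a restart costs $O(N^3\log N)$, whatever the data (Theorem~\ref{thm:defined}).
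\item In the regular case, without (H1) or (H2),
$$
\dist(\cU,\cX_i),\ \dist(\cV,\cY_i)\le4(1+mn\tau^2)\,\|\scrM^{2^i}\|\,\|\scrN^{2^i}\|\qquad\text{for all }i\ge0 .
$$
Here $\scrM$ and $\scrN$ represent the pencil on $\cU$ and the reversed pencil on $\cV$ in orthonormal bases. The constant involves neither $\Phi$ and $\Psi$ nor the angle between $\cU$ and $\cV$. After an explicitly bounded number of restarts, PQDA is SDASFQ with permutations that satisfy (H1) (Theorem~\ref{thm:main}).
\item At every step, the product $\|E_i\|\,\|F_i\|$ is within a factor $4(1+mn\tau^2)^2$ of the least value that any choice of $Q_1,Q_2$, even unitary, could give (Theorem~\ref{thm:opt}).
\item A computable test is passed at some step if and only if the regular case holds, and it then supplies a guaranteed error bound (Theorem~\ref{thm:stop}).
\item In the critical case, $\|E_i\|\,\|F_i\|\to0$ if and only if the orders of the Jordan blocks on the critical circle satisfy a counting condition. Under that condition there are finitely many restarts and the error is $O(2^{-i})$ (Theorem~\ref{thm:crit}).
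\end{enumerate}

Several of our ingredients come from earlier work. Squaring a regular pencil without inverting a prescribed block is the basis of the inverse-free methods of Malyshev \cite{Mal} and Bai, Demmel, and Gu \cite{BDG}. Our restart begins with such a step, which we interpret as a product of linear relations, following Benner and Byers \cite{BB}. The closest work is that of Mehrmann and Poloni \cite{MP}, who run a doubling algorithm in permuted graph bases with bounded entries, mainly for Lagrangian subspaces. These methods already avoid breakdown, but they split the spectrum along a prescribed circle or line. We prescribe the dimension $m$ instead, as the hypothesis $\theta<1$ requires. Then $E_i$ or $F_i$ may grow without bound, and only their product can be controlled.

Our pivoting is of maximum volume type \cite{Knuth,GOSTZ}. For $\scrB=I$ it amounts to the near-local maximum volume pivoting used in rank-revealing LU factorizations \cite{Pan,MG,SG,DGTY}, and Lemma~\ref{lm:key} is a counterpart for pencils of the estimates known there. See \cite{Osi} for related counts of exchanges. The critical case with even partial multiplicities was analyzed in \cite{CCGHLX,HL}. For symplectic pairs in the two classical forms, Kuo, Lin, and Shieh \cite{KLS} studied the asymptotics under more general Jordan structures.

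Section~\ref{sec:overview} reviews SDASFQ. Section~\ref{sec:balanced} constructs forms with controlled blocks, and Section~\ref{sec:alg} states PQDA. The regular case is analyzed in Section~\ref{sec:conv} and the stopping test in Section~\ref{sec:stop}. Section~\ref{sec:egs} contains the examples and Section~\ref{sec:concl} the conclusions. Appendix~\ref{sec:crit} treats the critical case.

\medskip\noindent{\bf Notation.}
$\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\max}$ is the largest modulus of an entry (zero for an empty matrix). We write $[A;B]$ for $A$ stacked above $B$, $A^\dagger$ for the Moore--Penrose inverse, and $\rho(A)$ for the spectral radius. An eigenspace of a pencil is a right deflating subspace. For subspaces of equal dimension, $\dist(\cU,\cX)$ is the largest distance from a unit vector of $\cU$ to $\cX$, that is, the sine of the largest canonical angle. Throughout, $k=2^i$ and
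$$
\beta=\sqrt{1+mn\tau^2}.
$$

\section{Overview of the existing $Q$-doubling algorithm}\label{sec:overview}
The \emph{solution set} of a pencil $\scrA-\lambda\scrB$ is $\{(x,y):\scrA x=\scrB y\}$. If $\rank[\scrA,\scrB]=N$, this space has dimension $N$. Two pencils have the same solution set exactly when they differ by a nonsingular left factor. By an SFQ \emph{of} a pencil we mean a pencil of the form \eqref{eq:SFQ} with the same solution set.

Dropping the index $i$, write $Q_1x=[x_1;x_2]$ and $Q_2y=[y_1;y_2]$ with $x_1,y_1\in\mathbb C^m$. The solution set of \eqref{eq:SFQ} is described by
\begin{equation}\label{eq:tab}
\bmat{y_1\\x_2}=T\bmat{x_1\\y_2},\qquad T=\bmat{E&Y\\X&F}.
\end{equation}
Hence a pencil has an SFQ with given $Q_1,Q_2$ if and only if $(x_1,y_2)$ are free coordinates on its solution set. That SFQ is then unique.

Let the pencil be regular, and choose $N\times N$ matrices $\scrA_\bot,\scrB_\bot$ with
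\begin{equation}\label{eq:bot}
\rank[\scrA_\bot,\scrB_\bot]=N,\qquad \scrA_\bot\scrB=\scrB_\bot\scrA .
\end{equation}
The \emph{doubled pencil} is $\scrA_\bot\scrA-\lambda\scrB_\bot\scrB$. By regularity $[\scrB;\scrA]$ has rank $N$, so its column space is the kernel of $[\scrA_\bot,-\scrB_\bot]$. The solution set of the doubled pencil is therefore
\begin{equation}\label{eq:comp}
\{(x,y):\ \scrA x=\scrB z\ \text{ and }\ \scrA z=\scrB y\ \text{ for some }z\}.
\end{equation}

By the Weierstrass canonical form \cite{Gan}, $\scrA-\lambda\scrB$ has the solution set of $[(J\oplus I)-\lambda(I\oplus J_\infty)]Z^{-1}$, where $Z$ is nonsingular, $J$ is in Jordan form, and $J_\infty$ is nilpotent. By \eqref{eq:comp}, the result of $i$ doublings has the solution set of
\begin{equation}\label{eq:power}
\big[(J^k\oplus I)-\lambda(I\oplus J_\infty^k)\big]Z^{-1},\qquad k=2^i .
\end{equation}
We call it \emph{the $i$th pencil}. It is regular and has eigenvalues $\lambda_j^k$.

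Partition $Q_1Q_2^{\T}=\bmat{Q_{11}&Q_{12}\\Q_{21}&Q_{22}}$ with $Q_{11}$ of order $m$, and let
$$
W=[-X,I]\,Q_1Q_2^{\T}\,[Y;I].
$$
One step of SDASFQ \cite[Section 4.2]{LLXLL} is
\begin{equation}\label{eq:kernel}
\begin{aligned}
\widetilde E&=E\big[Q_{11}+(Q_{11}Y+Q_{12})W^{-1}(XQ_{11}-Q_{21})\big]E,\\
\widetilde F&=FW^{-1}F,\\
\widetilde X&=X+FW^{-1}(XQ_{11}-Q_{21})E,\\
\widetilde Y&=Y+E(Q_{11}Y+Q_{12})W^{-1}F .
\end{aligned}
\end{equation}
It breaks down when $W$ is singular.

\begin{lemma}\label{lm:W}
For a regular pencil in SFQ, $W$ is nonsingular if and only if the doubled pencil has an SFQ with the same permutations. That SFQ is given by \eqref{eq:kernel}.
\end{lemma}

\begin{proof}
If $W$ is nonsingular, eliminating $z$ from \eqref{eq:comp} gives \eqref{eq:kernel}; see \cite[Section 4.2]{LLXLL}. Suppose that $Wv=0$ with $v\ne0$. Then $z=Q_2^{\T}[Y;I]v$ is nonzero, and $Q_1z=[\xi;X\xi]$ for some $\xi$. The vectors $x=Q_1^{\T}[0;Fv]$ and $y=Q_2^{\T}[E\xi;0]$ satisfy $\scrA x=\scrB z$ and $\scrA z=\scrB y$, and they have $x_1=0$ and $y_2=0$. If the doubled pencil had an SFQ with the same permutations, then $x=y=0$. This would give $\scrA z=\scrB z=0$, contrary to regularity.
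\end{proof}

\section{Balanced $Q$-Standard Forms}\label{sec:balanced}
Scaling the eigenvalues of a pencil replaces $(E,F)$ by $(sE,F/s)$ and leaves $X$ and $Y$ unchanged. This suggests the following measure of size.

\begin{definition}
The \emph{size} of an SFQ is
$$
t=\max\Big\{\|X\|_{\max},\ \|Y\|_{\max},\ \sqrt{\|E\|_{\max}\|F\|_{\max}}\Big\}.
$$
The SFQ is \emph{$\tau$-balanced} if $t\le\tau$.
\end{definition}

A $\tau$-balanced SFQ satisfies
\begin{equation}\label{eq:beta}
\|[I;X]\|=\|[-X,I]\|\le\beta,\quad \|[Y;I]\|=\|[I,-Y]\|\le\beta,\quad \|E\|\,\|F\|\le\beta^2 .
\end{equation}

\begin{theorem}\label{thm:bal}
Let $\rank[\scrA,\scrB]=N$. The pencil $\scrA-\lambda\scrB$ has an SFQ if and only if $\rank\scrA\ge n$ and $\rank\scrB\ge m$. In that case a $2$-balanced SFQ can be computed with $O(N^3\log N)$ arithmetic operations and comparisons, where the implied constant is absolute.
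\end{theorem}

\begin{proof}
The rank conditions are necessary because of the identity blocks in \eqref{eq:SFQ}. Assume that they hold. During the construction we allow $E$ to have any order $p$, so that $p$ coordinates of $x$ and $N-p$ coordinates of $y$ are free. In the matrix $T$ of \eqref{eq:tab}, the lower rows and the left columns belong to $x$, and the upper rows and the right columns belong to $y$.

An \emph{exchange} on a nonsingular square submatrix $S$ of $T$ solves the equations of the rows of $S$ for the coordinates of the columns of $S$. It yields another form \eqref{eq:tab}, and it costs $O(N^2)$ operations if $S$ has order one or two. Define the \emph{volume} $v$ of a form as the modulus of the determinant of those $N$ columns of $[\scrA,-\scrB]$ that belong to its dependent coordinates. By Cramer's rule, an exchange multiplies $v$ by $|\det S|$, and any form can be reached from any other by one exchange. The order $p$ is preserved exactly when $S$ has as many lower rows as left columns. In that case it also has as many upper rows as right columns.

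\smallskip\noindent\emph{Stage 1: a form with $p=\rank\scrB$.}
Apply Gauss--Jordan elimination with complete pivoting to $\scrB$, and apply the same row operations to $\scrA$. This turns $\scrB$ into $\bmat{I_p&-Y\\0&0}Q_2$. A normalized pivot row has entries of modulus at most $1$, and each later step at most doubles its largest entry. Hence $\|Y\|_{\max}\le2^N$.

The last $N-p$ rows of $\scrA$ now have full row rank. Reduce them in the same way to $[-X,I]Q_1$, so that $\|X\|_{\max}\le2^N$, and clear their pivot columns in the first $p$ rows. These operations do not alter $\scrB$. We obtain a form with $F=0$, $p\ge m$, and $t\le2^N$, at a cost of $O(N^3)$.

\smallskip\noindent\emph{Stage 2: lowering $p$ to $m$.}
While $p>m$, exchange on an entry $e=T_{ab}$ of largest modulus in $E$. We have $e\ne0$, since otherwise $\rank\scrA=N-p<n$. The exchange lowers $p$ by one. The entries outside row $a$ and column $b$ become $T_{cd}-T_{cb}T_{ad}/e$. The other entries become $-T_{ad}/e$, which form a new lower row, $T_{cb}/e$, which form a new right column, and $1/e$ at their intersection.

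Let $t_*=\max\{1,t\}$. Since $\|F\|_{\max}\le t_*^2/|e|$, the new blocks satisfy
$$
\|E'\|_{\max}\le2|e|,\qquad
\|X'\|_{\max},\ \|Y'\|_{\max}\le2t_*,\qquad
\|F'\|_{\max}\le2t_*^2/|e| .
$$
Thus $t_*$ at most doubles. After at most $N$ exchanges we have $p=m$ and $t\le4^N$.

\smallskip\noindent\emph{Stage 3: balancing.}
Put $\mu=\max\{\|X\|_{\max},\|Y\|_{\max}\}$ and $\varphi=\|E\|_{\max}\|F\|_{\max}$. While $t>2$, do the following.
\begin{itemize}
\item If $\varphi<2\mu^2$, exchange on an entry of $X$ or $Y$ of modulus $\mu$. Here $\mu\ge t/\sqrt2$.
\item If $\varphi\ge2\mu^2$, exchange on a $2\times2$ submatrix $S$ whose diagonal consists of a largest entry of $E$ and a largest entry of $F$. Its other two entries lie in $X$ and $Y$, so $|\det S|\ge\varphi-\mu^2\ge t^2/2\ge t$.
\end{itemize}
Both exchanges preserve $p=m$ and multiply the volume by at least $t/\sqrt2>\sqrt2$.

It remains to count them. Let $v_{\max}$ be the largest volume of a form with $p=m$, and let $h=\ln(v_{\max}/v)\ge0$. Multiply the upper rows of $T$ by $s>0$ and its right columns by $1/s$. This replaces $(E,F)$ by $(sE,F/s)$, and it changes no minor with as many upper rows as right columns. Since $\varphi\le t^2$, we can choose $s$ so that all entries have modulus at most $t$. While $t>2$, Hadamard's inequality therefore gives $h\le N\ln(\sqrt N\,t)$.

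With $h_*=\frac N2\ln(2N)$, the value $h'$ after an exchange consequently satisfies
$$
h'-h_*\le h-\ln(t/\sqrt2)-h_*\le(1-1/N)(h-h_*).
$$
At the start of the stage, $h-h_*\le N^2\ln4\le2N^2$. If the stage lasts for $\lceil N\ln(2N)\rceil$ exchanges, then $h\le h_*+N$ at that point. Every further exchange lowers $h$ by more than $\frac12\ln2$, so at most $N\log_2(2N)+3N$ further exchanges occur. The total is at most $2N\log_2(8N)$.
\end{proof}

The exchanges on $X$ and $Y$ in Stage 3 are Actions (i) and (ii) of \cite[Section 7.2]{LLXLL}. The $2\times2$ exchange has no counterpart there.

\section{A Pivoted $Q$-Doubling Algorithm}\label{sec:alg}
From now on $\scrA-\lambda\scrB$ is regular and
\begin{equation}\label{eq:stand}
\lambda_m\ne\infty,\qquad\lambda_{m+1}\ne0 .
\end{equation}
This is automatic when $|\lambda_m|<|\lambda_{m+1}|$. Algorithm~\ref{alg:PQDA} uses \eqref{eq:kernel} whenever the outcome is $\tau$-balanced. A restart aims at the smaller size $2$, and this margin will keep the number of restarts finite. The permutations may depend on $i$, although our notation does not show it.

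\begin{algorithm}[ht]
\caption{PQDA: Pivoted $Q$-Doubling Algorithm}\label{alg:PQDA}
\begin{algorithmic}[1]
\REQUIRE a regular pencil $\scrA-\lambda\scrB$, an index $m$ satisfying \eqref{eq:stand}, and $\tau\ge3$.
\STATE compute a $2$-balanced SFQ $\scrA_0-\lambda\scrB_0$ of the pencil by Theorem~\ref{thm:bal};
\FOR{$i=0,1,2,\dots$}
\IF{$W_i$ is nonsingular and the outcome of \eqref{eq:kernel} is $\tau$-balanced}
\STATE accept this outcome as $\scrA_{i+1}-\lambda\scrB_{i+1}$, with unchanged permutations;
\ELSE
\STATE (\emph{restart}) solve \eqref{eq:bot} for $\scrA_i-\lambda\scrB_i$ by Gaussian elimination, form the doubled pencil, and let $\scrA_{i+1}-\lambda\scrB_{i+1}$ be a $2$-balanced SFQ of it, computed by Theorem~\ref{thm:bal};
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:defined}
Under \eqref{eq:stand}, PQDA is well defined, and its $i$th iterate is a $\tau$-balanced SFQ of the $i$th pencil. The initialization and each restart cost $O(N^3\log N)$ operations, and every other step costs $O(N^3)$. If \eqref{eq:stand} fails, then for all large $i$ the $i$th pencil has no SFQ.
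\end{theorem}

\begin{proof}
Condition \eqref{eq:stand} says that at most $m$ eigenvalues are zero and at most $n$ are infinite. Hence $\rank(J^k\oplus I)\ge n$ and $\rank(I\oplus J_\infty^k)\ge m$ in \eqref{eq:power} for all $k$. Theorem~\ref{thm:bal} thus applies to every pencil in the sequence. If \eqref{eq:stand} fails, one of the two rank inequalities fails for all $k\ge N$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}
We measure the action of a pencil on a subspace that need not be an eigenspace. A subspace $\cU$ has \emph{forward gain} $a\ge0$ if for each $x\in\cU$ there is a $y$ with $\scrA x=\scrB y$ and $\|y\|\le a\|x\|$. A subspace $\cV$ has \emph{backward gain} $b\ge0$ if for each $y\in\cV$ there is an $x$ with $\scrA x=\scrB y$ and $\|x\|\le b\|y\|$. These notions depend only on the solution set.

For any SFQ of the pencil, \eqref{eq:tab} gives $x_2-Xx_1=Fy_2$ and $y_1-Yy_2=Ex_1$. Hence
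\begin{equation}\label{eq:basic}
\begin{aligned}
\|x_2-Xx_1\|&\le a\|F\|\,\|x\|&&\text{for }x\in\cU,\\
\|y_1-Yy_2\|&\le b\|E\|\,\|y\|&&\text{for }y\in\cV .
\end{aligned}
\end{equation}
The left-hand sides are upper bounds for the distances from $x$ to $\cX$ and from $y$ to $\cY$, where $\cX$ and $\cY$ are as in \eqref{eq:XY}.

The next lemma is the key step. It shows that a balanced form cannot use unsuitable permutations once $ab$ is small.

\begin{lemma}\label{lm:key}
Consider a $\tau$-balanced SFQ. Let $\cU$ have dimension $m$ and forward gain $a$, and let $\cV$ have dimension $n$ and backward gain $b$. Then
\begin{equation}\label{eq:key1}
\dist(\cU,\cX),\ \dist(\cV,\cY)\le4\beta^2ab,\qquad \|E\|\,\|F\|\le4\beta^4ab .
\end{equation}
If $4\beta^2ab\le1$, then $\cU=\cR(Q_1^{\T}[I;\Phi])$ and $\cV=\cR(Q_2^{\T}[\Psi;I])$ for some $\Phi$ and $\Psi$, and
\begin{equation}\label{eq:key2}
\begin{gathered}
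\|E\|\le2\beta^2a,\qquad\|F\|\le2\beta^2b,\\
\|[I;\Phi]\|,\ \|[\Psi;I]\|\le2\beta,\qquad \|X-\Phi\|,\ \|Y-\Psi\|\le4\beta^3ab .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
If $4\beta^2ab>1$, then \eqref{eq:key1} follows from $\dist\le1$ and \eqref{eq:beta}. So assume that $4\beta^2ab\le1$.

Suppose first that $a\|F\|\le\frac12$. For $x\in\cU$, \eqref{eq:basic} gives
$$
\|x\|\le\|[I;X]x_1\|+\|x_2-Xx_1\|\le\beta\|x_1\|+\tfrac12\|x\|,
$$
so that $\|x\|\le2\beta\|x_1\|$. The map $x\mapsto x_1$ is thus a bijection from $\cU$ onto $\mathbb C^m$. Hence $\Phi$ exists and $\|[I;\Phi]\|\le2\beta$. With $y$ as in the definition of forward gain,
$$
\|Ex_1\|=\|y_1-Yy_2\|\le\beta\|y\|\le2\beta^2a\|x_1\| .
$$
Therefore $\|E\|\le2\beta^2a$, and in particular $b\|E\|\le\frac12$.

Symmetrically, $b\|E\|\le\frac12$ implies that $\Psi$ exists, that $\|[\Psi;I]\|\le2\beta$, that $\|F\|\le2\beta^2b$, and that $a\|F\|\le\frac12$.

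By \eqref{eq:beta}, we have $(a\|F\|)(b\|E\|)\le\beta^2ab\le\frac14$. At least one of the two factors is therefore at most $\frac12$, and by the preceding paragraphs both are. This proves the bounds on $E$, $F$, $[I;\Phi]$, and $[\Psi;I]$. The remaining bounds follow from \eqref{eq:basic}. For example, $\|(\Phi-X)x_1\|\le a\|F\|\,\|x\|\le4\beta^3ab\|x_1\|$.
\end{proof}

In the other direction, permutations that suit $\cU$ and $\cV$ always yield an SFQ once $ab$ is small.

\begin{lemma}\label{lm:transfer}
Let $\rank[\scrA,\scrB]=N$. Suppose that $\cR(Q_1^{\T}[I;\Phi])$ has forward gain $a$ and that $\cR(Q_2^{\T}[\Psi;I])$ has backward gain $b$. If $\|[I;\Phi]\|,\|[\Psi;I]\|\le\nu$ and $2\nu^2ab\le1$, then the pencil has an SFQ with the permutations $Q_1,Q_2$, and
$$
\|E\|\le2\nu^2a,\qquad\|F\|\le2\nu^2b,\qquad\|X-\Phi\|,\ \|Y-\Psi\|\le2\nu^3ab .
$$
\end{lemma}

\begin{proof}
Let
$$
K=\bmat{K_1\\K_2}=Q_2\scrB^\dagger\scrA Q_1^{\T}\bmat{I\\\Phi},\qquad
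L=\bmat{L_1\\L_2}=Q_1\scrA^\dagger\scrB Q_2^{\T}\bmat{\Psi\\I},
$$
where $K_1$ and $L_1$ have $m$ rows. The Moore--Penrose inverse selects the solution of least norm of a consistent system. Hence $\|K\|\le\nu a$ and $\|L\|\le\nu b$, and for all $\xi\in\mathbb C^m$ and $\eta\in\mathbb C^n$ the pair $(x,y)$ defined by
$$
Q_1x=[I;\Phi]\xi+L\eta,\qquad Q_2y=K\xi+[\Psi;I]\eta
$$
lies in the solution set.

The matrix that maps $[\xi;\eta]$ to $[x_1;y_2]$ is $\bmat{I&L_1\\K_2&I}$. It is nonsingular because $\|L_1\|\,\|K_2\|\le\frac12$. These pairs therefore fill the $N$-dimensional solution set, and $(x_1,y_2)$ are free coordinates on it. So the SFQ exists, and
$$
\bmat{E&Y\\X&F}\bmat{I&L_1\\K_2&I}=\bmat{K_1&\Psi\\\Phi&L_2}.
$$
Comparing blocks gives
$$
\begin{aligned}
Y&=\Psi-EL_1,& E(I-L_1K_2)&=[I,-\Psi]K,\\
X&=\Phi-FK_2,& F(I-K_2L_1)&=[-\Phi,I]L .
\end{aligned}
$$
The bounds follow, since $I-L_1K_2$ and $I-K_2L_1$ have inverses of norm at most $2$.
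\end{proof}

Now let $|\lambda_m|<|\lambda_{m+1}|$, and let $\cU$ and $\cV$ be the two eigenspaces of Section~\ref{sec:intro}. Choose orthonormal basis matrices $U$ and $V$ for them, and define $\scrM$ and $\scrN$ by
$$
\scrA U=\scrB U\scrM,\qquad\scrA V\scrN=\scrB V .
$$
Then $\rho(\scrM)\rho(\scrN)=\theta<1$. The numbers
$$
\epsilon_i=\|\scrM^{2^i}\|\,\|\scrN^{2^i}\|
$$
satisfy $\epsilon_{i+1}\le\epsilon_i^2$ and $\epsilon_i^{1/2^i}\to\theta$. Let $i_0$ be the least $i\ge0$ with $8\beta^3\epsilon_i\le1$.

\begin{theorem}\label{thm:main}
Let $\scrA-\lambda\scrB$ be any regular pencil with $|\lambda_m|<|\lambda_{m+1}|$, and let $\tau\ge3$. Then PQDA runs without breakdown, and the following statements hold.
\begin{enumerate}[{\rm(a)}]
\item For all $i\ge0$, we have $\dist(\cU,\cX_i)\le4\beta^2\epsilon_i$ and $\dist(\cV,\cY_i)\le4\beta^2\epsilon_i$.
\item For all $i\ge i_0$, the matrix $W_i$ is nonsingular, $\|E_i\|\le2\beta^2\|\scrM^{2^i}\|$, and $\|F_i\|\le2\beta^2\|\scrN^{2^i}\|$.
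\item There are at most $i_0$ restarts in the entire infinite run.
\item For the final permutations, $\cU$ and $\cV$ have bases $Q_1^{\T}[I;\Phi]$ and $Q_2^{\T}[\Psi;I]$. Every iterate with $i\ge i_0$ that uses these permutations satisfies
$$
\|X_i-\Phi\|,\ \|Y_i-\Psi\|\le4\beta^3\epsilon_i .
$$
In particular, $\limsup_i\|X_i-\Phi\|^{1/2^i}\le\theta$ and $\limsup_i\|Y_i-\Psi\|^{1/2^i}\le\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:defined} excludes breakdown. By \eqref{eq:comp} and induction,
$$
\scrA_iU=\scrB_iU\scrM^k,\qquad\scrA_iV\scrN^k=\scrB_iV .
$$
For the $i$th pencil, $\cU$ thus has forward gain $\|\scrM^k\|$ and $\cV$ has backward gain $\|\scrN^k\|$. Now \eqref{eq:key1} gives (a), and \eqref{eq:key2} gives the norm bounds in (b).

Fix $i\ge i_0$, and let $Q_1,Q_2$ be the permutations of the $i$th iterate. By Lemma~\ref{lm:key}, the matrices $\Phi$ and $\Psi$ exist for these permutations, we may take $\nu=2\beta$ in Lemma~\ref{lm:transfer}, and
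\begin{equation}\label{eq:half}
\|X_i-\Phi\|,\ \|Y_i-\Psi\|\le4\beta^3\epsilon_i\le\tfrac12 .
\end{equation}
For $j>i$ we have $\epsilon_j\le\epsilon_i^2\le1/(64\beta^6)$. By Lemma~\ref{lm:transfer}, the $j$th pencil has an SFQ with the same $Q_1,Q_2$, and its blocks $E,F,X,Y$ satisfy
\begin{equation}\label{eq:later}
\|X-\Phi\|,\ \|Y-\Psi\|\le16\beta^3\epsilon_j\le\tfrac14,\qquad
\|E\|\,\|F\|\le64\beta^4\epsilon_j\le1 .
\end{equation}
Taking $j=i+1$ and using Lemma~\ref{lm:W}, we see that $W_i$ is nonsingular. This completes (b).

Suppose in addition that the $i$th iterate is $2$-balanced. By \eqref{eq:half} and \eqref{eq:later}, all these later forms are $3$-balanced. By Lemma~\ref{lm:W} they are the successive outcomes of \eqref{eq:kernel}, so PQDA accepts them all.

The initial iterate and every iterate produced by a restart are $2$-balanced. Hence there is no restart if $i_0=0$. If $i_0\ge1$, restarts can produce only the iterates $1,\dots,i_0-1$ and at most one more. This proves (c). The permutations are therefore eventually constant, and (d) follows from \eqref{eq:half}.
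\end{proof}

\begin{remark}
Suppose that $\theta>0$ and $\epsilon_i\le\kappa\theta^{2^i}$ for all $i$. When $\scrM$ and $\scrN$ are diagonalizable, $\kappa$ may be taken as the product of the condition numbers of their eigenvector matrices. Then
$$
i_0\le\max\Big\{0,\ \Big\lceil\log_2\frac{\ln(8\beta^3\kappa)}{\ln(1/\theta)}\Big\rceil\Big\}.
$$
Whether or not such a $\kappa$ exists, $\epsilon_{i_0+j}\le(8\beta^3)^{-2^j}$. An error of at most $\delta\le1/4$ in (a) is therefore reached with
$$
O\big(N^3[(i_0+1)\log N+\log\log(1/\delta)]\big)
$$
operations.
\end{remark}

Lemma~\ref{lm:key} also compares PQDA with every other doubling algorithm in the framework of \cite{LLXLL}. That framework includes the two classical algorithms and admits unitary $Q_1$ and $Q_2$. The comparison needs no gap between eigenvalues.

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:stand}. Let $E',F',X',Y'$ be the blocks of any SFQ of the $i$th pencil, with arbitrary unitary matrices $Q_1',Q_2'$ in place of permutations. Then the $i$th iterate of PQDA satisfies
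$$
\|E_i\|\,\|F_i\|\le4\beta^4\,\|E'\|\,\|F'\| .
$$
\end{theorem}

\begin{proof}
For every $\xi$, the pair given by $Q_1'x=[\xi;X'\xi]$ and $Q_2'y=[E'\xi;0]$ lies in the solution set, and $\|y\|\le\|E'\|\,\|x\|$. These vectors $x$ form an $m$-dimensional subspace with forward gain $\|E'\|$. In the same way, the pairs given by $Q_2'y=[Y'\eta;\eta]$ and $Q_1'x=[0;F'\eta]$ provide an $n$-dimensional subspace with backward gain $\|F'\|$. Apply \eqref{eq:key1}.
\end{proof}

\section{A Guaranteed Stopping Criterion}\label{sec:stop}
Stopping rules based on $X_i-X_{i-1}$ can report convergence too early, as noted in \cite[Section 7.3]{LLXLL}. The following test does not have this defect. Let
$$
G_i=\bmat{[I,-Y_i]Q_2\\ {[-X_i,I]}Q_1}.
$$

\begin{theorem}\label{thm:stop}
Assume \eqref{eq:stand}. Suppose that for some $i$ the matrix $G_i$ is nonsingular and
\begin{equation}\label{eq:test}
4\|G_i^{-1}\|^2\,\|E_i\|\,\|F_i\|<1 .
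\end{equation}
Then $|\lambda_m|<|\lambda_{m+1}|$, and
\begin{equation}\label{eq:post}
\dist(\cU,\cX_i),\ \dist(\cV,\cY_i)\le2\|G_i^{-1}\|\,\|E_i\|\,\|F_i\| .
\end{equation}
Conversely, if $|\lambda_m|<|\lambda_{m+1}|$, then \eqref{eq:test} holds for all large $i$, and the right-hand side of \eqref{eq:post} is $O(\epsilon_i)$.
\end{theorem}

\begin{proof}
Put $g=\|G_i^{-1}\|$, $e=\|E_i\|$, and $f=\|F_i\|$. By \eqref{eq:test} we can choose $r$ with $2ge<r<1/(2gf)$, where $1/0=\infty$. Then $g(e/r+fr)<1$.

For $0\le s\le1$, let $P_s(z)$ be the pencil $\scrA_i-z\scrB_i$ with $E_i,F_i$ replaced by $sE_i,sF_i$. We have
$$
\diag(-z^{-1}I_m,I_n)\,P_s(z)=G_i-s\bmat{z^{-1}[E_i,0]Q_1\\ z[0,F_i]Q_2}.
$$
On $|z|=r$ the last term has norm at most $e/r+fr<1/g$, so $P_s(z)$ is nonsingular there. Since $\det P_0(z)=(-z)^m\det G_i$, the argument principle shows that the $i$th pencil has exactly $m$ eigenvalues in $|z|<r$ and none on $|z|=r$. Hence $|\lambda_m|^k<r<|\lambda_{m+1}|^k$.

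Let $M=\scrM^k$. Take the first block row of $\scrA_iU=\scrB_iUM$, and multiply the second block row by $M$ on the right. This gives
$$
G_iUM=\bmat{[E_i,0]Q_1U\\ {[0,F_i]}Q_2UM^2}.
$$
After multiplying by $M^j$, we find that the numbers $c_j=\|M^j\|/r^j$ satisfy
$$
c_{j+1}\le(ge/r)\,c_j+(gfr)\,c_{j+2}\qquad(j\ge0).
$$
They tend to zero because $\rho(M)<r$, so they attain their maximum. The two coefficients have sum less than $1$, so the maximum can only be $c_0=1$. Thus $\|M\|\le r$, and letting $r\downarrow2ge$ gives $\|M\|\le2ge$. Symmetrically, $\|\scrN^k\|\le2gf$. Now \eqref{eq:post} follows from \eqref{eq:basic}.

For the converse, Theorem~\ref{thm:main}(d) shows that $G_i$ converges. The kernel of its limit is $\cU\cap\cV=\{0\}$, so $\|G_i^{-1}\|$ is bounded for large $i$. Finally, $\|E_i\|\,\|F_i\|\le4\beta^4\epsilon_i$ by \eqref{eq:key1}.
\end{proof}

\section{Examples}\label{sec:egs}
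The first two examples show why both changes to QDA are needed. The third concerns the number of restarts. All three can be checked by hand.

\subsection{Bounded $X_i$ and $Y_i$ do not suffice}
Let $m=n=1$, $\scrA=\diag(2,4)$, and $\scrB=\diag(1,8)$. The eigenvalues are $2$ and $1/2$. The first version of each of the three initializations in \cite[Section 7.1]{LLXLL} selects $Q_1=Q_2=I$. Then $X_i=Y_i=0$ and $E_i=F_i=2^k$ for all $i$. QDA never changes its permutations, and it returns the two eigenspaces interchanged, with zero residuals. The failure shows in the growth of $\|E_i\|\,\|F_i\|$.

\subsection{Changing permutations between steps does not suffice}
Suppose that $\scrB=I$ and $n=1$. The solution set of the $i$th pencil is given by $y=\scrA^kx$. An SFQ is specified by the position $(r,c)$ of its one free coordinate of $y$ and its one dependent coordinate of $x$. It exists if and only if $(\scrA^k)_{rc}\ne0$. The entries of $X$ are then $-(\scrA^k)_{rc'}/(\scrA^k)_{rc}$ for $c'\ne c$.

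Take $m=3$ and
$$
\scrA=\bmat{0&1&1&0\\1&0&0&0\\0&0&0&1\\1&0&0&0},\qquad
\scrA^2=\bmat{1&0&0&1\\0&1&1&0\\1&0&0&0\\0&1&1&0}.
$$
The characteristic polynomial is $\lambda(\lambda^3-\lambda-1)$. Its roots are $0$, a real number $\lambda_4\approx1.325$, and a complex pair of modulus $\lambda_4^{-1/2}<1$. The pencil therefore meets the input requirements of QDA.

No position is nonzero in both $\scrA$ and $\scrA^2$. By Lemma~\ref{lm:W}, for \emph{every} pair of permutations either the initial SFQ does not exist or $W_0$ is singular. PQDA converges on this pencil by Theorem~\ref{thm:main}.

\subsection{The bound on the number of restarts is sharp}
Let $C$ be a $3\times3$ cyclic permutation matrix, and let $\Pi$ be the $3\times3$ matrix with all entries equal to $1/3$. Take $m=2$, $n=1$, $\scrB=I$, and $\scrA=C+\delta\Pi$ with $0<\delta\le1$. The matrix $\scrA$ is normal, with eigenvalues $e^{\pm2\pi\mathrm i/3}$ and $1+\delta$. Hence $\epsilon_i=(1+\delta)^{-k}$, and $i_0\le\log_2(1/\delta)+O(1)$ for fixed $\tau$.

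We have $\scrA^k=C^k+3\eta\Pi$ with $\eta=((1+\delta)^k-1)/3$. If $k\delta\le1/\tau$, then $\eta<1/\tau$. A position $(r,c)$ with $(C^k)_{rc}=0$ then gives $X$ an entry of modulus $(1+\eta)/\eta>\tau$. So every SFQ with $\|X\|_{\max}\le\tau$ uses a position where $C^k$ is nonzero.

The matrices $C^{2^i}$ alternate between $C$ and $C^2$, which have no nonzero position in common. Any sequence of such forms must therefore change its permutations at least $\lfloor\log_2(1/(\tau\delta))\rfloor$ times. For fixed $\tau$, this matches Theorem~\ref{thm:main}(c) up to an additive constant as $\delta\to0$.

\section{Conclusions}\label{sec:concl}
With a bound on $\|E_i\|\,\|F_i\|$ and occasional restarts, the $Q$-doubling algorithm converges for every regular pencil with $|\lambda_m|<|\lambda_{m+1}|$. The two structural hypotheses of \cite[Theorem 6.1]{LLXLL} become conclusions: the algorithm finds suitable permutations, and the original iteration runs without breakdown after the last restart. The asymptotic rate is replaced by a bound that holds at every step. The appendix removes the corresponding hypotheses in the critical case and extends the admissible Jordan structures.

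These results concern the modified algorithm in exact arithmetic. We have not analyzed rounding errors or run numerical experiments. A restart also need not preserve any symmetry that the blocks of the initial form may have.

\appendix
\section{Convergence Analysis: Critical Case}\label{sec:crit}
Throughout the appendix,
\begin{equation}\label{eq:crit}
0<\varrho:=|\lambda_m|=|\lambda_{m+1}|<\infty .
\end{equation}
This covers all pencils that satisfy \eqref{eq:stand} and are not in the regular case. Constants may depend on the pencil, $m$, and $\tau$, but not on $i$.

Let $s$ be the number of eigenvalues inside the circle $|\lambda|=\varrho$. Let $p_1,\dots,p_d$ be the orders of the Jordan blocks on this circle, and fix a Jordan chain for each, beginning with its eigenvector. To a block of order $p$ we attach the $p$ \emph{weights}
$$
-(p-1),\ -(p-3),\ \dots,\ p-3,\ p-1 .
$$
These are the familiar weights of the filtration associated with a nilpotent matrix. Collect the weights of all $d$ blocks, with multiplicity, and number them increasingly as
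$$
w_{s+1}\le w_{s+2}\le\dots\le w_{s+p_1+\dots+p_d}.
$$
By \eqref{eq:crit}, both $w_m$ and $w_{m+1}$ are defined.

For an integer $w$, let $q_j(w)$ be the number of weights of block $j$ that are at most $w$, and let $r_j(w)$ be the number that are at least $w$. Define two eigenspaces.
\begin{itemize}
\item $\cU(w)$ is spanned by the eigenspace of the eigenvalues inside the circle and the first $q_j(w)$ vectors of the $j$th chain, for each $j$.
\item $\cV(w)$ is spanned by the eigenspace of the eigenvalues outside the circle, including $\infty$, and the first $r_j(w)$ vectors of the $j$th chain, for each $j$.
\end{itemize}

\begin{lemma}\label{lm:jordan}
For each integer $w$ there are a constant $c$ and subspaces $\cU_i(w)$ and $\cV_i(w)$, $i\ge0$, with the following properties. For the $i$th pencil, $\cU_i(w)$ has forward gain $c\varrho^kk^w$ and $\cV_i(w)$ has backward gain $c\varrho^{-k}k^{-w}$. These subspaces have the same dimensions as $\cU(w)$ and $\cV(w)$, respectively, and lie at distance $O(1/k)$ from them.
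\end{lemma}

\begin{proof}
A fixed change of basis affects only the constants, so we may treat the blocks of \eqref{eq:power} separately. The eigenspace inside the circle has forward gain $O(\varrho^kk^w)$ for every fixed $w$, because its spectral radius is less than $\varrho$. Likewise, the eigenspace outside has backward gain $O(\varrho^{-k}k^{-w})$.

Consider a block of order $p$ with eigenvalue $\omega$, where $|\omega|=\varrho$. It is similar to the operator
$$
(Hf)(\zeta)=\omega f(\zeta+1)
$$
on polynomials of degree less than $p$, because $H-\omega I$ is nilpotent of index $p$. The first $q$ vectors of a Jordan chain span the polynomials of degree less than $q$. We measure a polynomial by the norm of its coefficient vector.

Let $q$ be the number of weights of the block that are at most $w$. If $q\ge1$, the largest of them is $2q-p-1\le w$. For $0\le\ell<q$, put
$$
f_\ell(\zeta)=(1-\zeta/k)^{p-q}\zeta^\ell .
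$$
These polynomials are linearly independent, have degree less than $p$, and equal $\zeta^\ell+O(1/k)$. Moreover,
$$
H^kf_\ell=\omega^k(-\zeta/k)^{p-q}(\zeta+k)^\ell=O(\varrho^kk^{2q-p-1})=O(\varrho^kk^w).
$$
Their coefficient matrix has full column rank for every $k$ and converges to a matrix of full column rank. Its least singular value is therefore bounded away from zero, and the span of the $f_\ell$ has forward gain $O(\varrho^kk^w)$.

Similarly, let $r$ be the number of weights of the block that are at least $w$. If $r\ge1$, the least of them is $p+1-2r\ge w$. For $0\le\ell<r$, the polynomials $g_\ell(\zeta)=(1+\zeta/k)^{p-r}\zeta^\ell=\zeta^\ell+O(1/k)$ satisfy
$$
H^{-k}g_\ell=\omega^{-k}(\zeta/k)^{p-r}(\zeta-k)^\ell=O(\varrho^{-k}k^{2r-p-1})=O(\varrho^{-k}k^{-w}).
$$
Their span thus has backward gain $O(\varrho^{-k}k^{-w})$. Taking direct sums over the blocks completes the proof.
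\end{proof}

We write $a_i\asymp b_i$ if $a_i/b_i$ lies between two positive constants for all large $i$.

\begin{theorem}\label{thm:crit}
Let $\scrA-\lambda\scrB$ be a regular pencil satisfying \eqref{eq:crit}, and let $\tau\ge3$. Then PQDA runs without breakdown, and the following statements hold.
\begin{enumerate}[{\rm(a)}]
\item With $k=2^i$,
$$
\|E_i\|\asymp\varrho^kk^{w_m},\qquad\|F_i\|\asymp\varrho^{-k}k^{-w_{m+1}} .
$$
In particular, $\|E_i\|\,\|F_i\|\to0$ if and only if $w_m<w_{m+1}$.
\item If $w_m=w_{m+1}$, then $\|E\|\,\|F\|$ is bounded away from zero over all SFQs of all the pencils \eqref{eq:power}, even with unitary $Q_1,Q_2$.
\item If $w_m<w_{m+1}$, then there are only finitely many restarts. For the final permutations, the eigenspaces $\cU(w_m)$ and $\cV(w_{m+1})$ have bases $Q_1^{\T}[I;\Phi]$ and $Q_2^{\T}[\Psi;I]$, and
$$
\|X_i-\Phi\|=O(2^{-i}),\qquad\|Y_i-\Psi\|=O(2^{-i}).
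$$
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:defined} excludes breakdown. Consider any SFQ of the $i$th pencil, with unitary $Q_1,Q_2$. The inequalities \eqref{eq:basic} remain valid for it.

The subspace $\cU_i(w_{m+1})$ has dimension at least $m+1$, so it contains a unit vector orthogonal to $\cX$. Likewise, $\cV_i(w_m)$ has dimension at least $n+1$, so it contains a unit vector orthogonal to $\cY$. By \eqref{eq:basic} and Lemma~\ref{lm:jordan},
\begin{equation}\label{eq:lower}
1\le c\varrho^kk^{w_{m+1}}\|F\|,\qquad1\le c\varrho^{-k}k^{-w_m}\|E\| .
\end{equation}
This proves (b) and the lower bounds in (a). If $w_m=w_{m+1}$, the upper bounds in (a) follow from \eqref{eq:lower} and $\|E_i\|\,\|F_i\|\le\beta^2$.

Assume from now on that $w_m<w_{m+1}$. Then $\cU_i:=\cU_i(w_m)$ has dimension $m$ and $\cV_i:=\cV_i(w_{m+1})$ has dimension $n$. The product of their gains is $O(k^{w_m-w_{m+1}})=O(1/k)$. For large $i$, \eqref{eq:key2} gives the upper bounds in (a). By \eqref{eq:key1} and Lemma~\ref{lm:jordan},
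\begin{equation}\label{eq:critdist}
\dist(\cU(w_m),\cX_i)=O(1/k),\qquad\dist(\cV(w_{m+1}),\cY_i)=O(1/k).
\end{equation}

Let $(Q_1,Q_2)$ be any pair of permutations that is used by infinitely many iterates. The blocks $X_i$ and $Y_i$ of those iterates are bounded. Passing to a convergent subsequence in \eqref{eq:critdist} shows that
$$
\cU(w_m)=\cR(Q_1^{\T}[I;\Phi]),\qquad\cV(w_{m+1})=\cR(Q_2^{\T}[\Psi;I])
$$
for some $\Phi$ and $\Psi$. For all large $i$, the subspaces $\cU_i$ and $\cV_i$ then have bases of the same shape, with blocks $\Phi+O(1/k)$ and $\Psi+O(1/k)$. By Lemma~\ref{lm:transfer}, \emph{every} pencil of large index has an SFQ with these permutations, and its blocks satisfy
\begin{equation}\label{eq:critlater}
X=\Phi+O(1/k),\qquad Y=\Psi+O(1/k),\qquad\|E\|\,\|F\|=O(1/k).
\end{equation}

Suppose that there were infinitely many restarts. Some pair $(Q_1,Q_2)$ would be produced by infinitely many of them. The iterates so produced are $2$-balanced, so \eqref{eq:critlater} would give $\|\Phi\|_{\max},\|\Psi\|_{\max}\le2$. All forms \eqref{eq:critlater} of large index would then be $3$-balanced. By Lemma~\ref{lm:W}, no restart could follow a sufficiently late restart that produces this pair, which is a contradiction. Hence the permutations are eventually constant, and \eqref{eq:critlater} for the final pair proves (c).
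\end{proof}

\begin{remark}
The Jordan hypothesis of \cite[Theorem A.1]{LLXLL} is that all $p_j$ are even and $m-s=\frac12\sum_jp_j$. In that case $w_m=-1$ and $w_{m+1}=1$, and the limits in (c) contain the first half of each chain. Theorem~\ref{thm:crit} then gives the same linear rate without any hypothesis on the permutations or on breakdown. It also gives matching lower bounds for $\|E_i\|$ and $\|F_i\|$.

The condition $w_m<w_{m+1}$ holds in many other cases. It holds for every cut when the circle carries a single Jordan block of any order, and when it carries exactly two blocks, one of even and one of odd order.
\end{remark}

\begin{remark}
The necessity in (a) and (b) concerns the decay of $\|E_i\|\,\|F_i\|$, which drives convergence. The sequence $X_i$ can converge without it. For example, it is identically zero when $\scrA=\scrB=I$.
\end{remark}

\end{document}
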